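# How Much Cognition Beats Interference Alignment? Rings, Tiers and Relays in Generic K-User Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For almost all constant channel gains, the single-antenna $K$-user Gaussian interference channel has $K/2$ degrees of freedom (DoF). This paper asks which message knowledge structures do better. Call it a *link* when a transmitter knows the message of another user. For almost all gains, the least number of links that yields more than $K/2$ DoF is shown to be exactly $\lfloor K/2\rfloor+1$. For $K\ne3$, that many links succeed if and only if they form one directed ring. For even $K$, this ring outperforms cumulative message sharing, which uses $K(K-1)/2$ links. The exact sum-DoF is then found for every *tiered* structure, a family that includes primary, cognitive-only and cumulative message sharing. In particular, one global cognitive user gives no sum-DoF gain unless $K=3$. Finally, the DoF region of the interference channel with any number of cognitive relays is determined. The main tools are a new outer bound and an alignment scheme based on polynomial interpolation.

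## I. Introduction

In an overlay cognitive network, some transmitters know the messages of other users in advance and can use them to manage interference. Each shared message must be overheard or sent over a backhaul, so it matters where this knowledge is placed.

Maamari, Tuninetti and Devroye [1] compared several placements. For certain symmetric gains, they showed that one global cognitive user comes within a constant gap of the sum-capacity of cumulative message sharing. They left the asymmetric case open, and raised the broader issue of how much cognition it takes to outperform the non-cognitive channel.

*In this paper the gains are generic and the knowledge structure is the variable. We look for the smallest structures that beat interference alignment, and for the tiered structures that do so.*

### A. Motivation for Generic Gains

When all cross gains are equal, one transmitter can neutralize the interference at all other receivers simultaneously. Such channels form a set of measure zero. Results that hold for almost all gains separate the benefit of cognition from the benefit of this symmetry.

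### B. Contributions

All results concern DoF, with one antenna per node, $K\ge2$, and almost all constant complex gains.

1. We derive a new outer bound (Theorem 1(b)) and an inner bound for arbitrary knowledge structures (Theorem 4).
2. We show that the least number of links needed to exceed $K/2$ is $\lfloor K/2\rfloor+1$, and that for $K\neq3$ the ring is the only structure of that size that does so (Theorem 5).
3. We find the sum-DoF of every tiered structure (Theorem 6). It can lie strictly between $K/2$ and $\lceil K/2\rceil$.
4. We find the DoF region of $n$ users aided by $b$ cognitive relays (Theorem 7). For one relay and $n\ge3$ the sum-DoF is $(n+1)/2$, which settles the even case left open in [8].

### C. Paper Organization

Section II gives the model and Section III reviews earlier work. Sections IV and V derive the outer and inner bounds, and Section VI applies them. Section VII concludes. Two proofs are in the Appendices.

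## II. Channel Models

### A. Notation

We write $[a:b]$ for the integers from $a$ to $b$, and $d(S)=\sum_{j\in S}d_j$. The dot product $u\cdot v=\sum_iu_iv_i$ involves no conjugation. For a field $F$, $F[t]_{<n}$ is the space of polynomials of degree less than $n$.

### B. Message Knowledge Structures

Receiver $k\in[1:K]$ wants message $W_k$. The messages are independent and uniform. Message $W_k$ is known to a set $\mathcal T_k$ of transmitters, with $k\in\mathcal T_k$. Each codeword is a function of the messages known to its transmitter.

There is a *link* $k\to i$ for each $i\in\mathcal T_k\setminus\{k\}$. A *ring* is a directed cycle of links. User $k$ is *unshared* if $\mathcal T_k=\{k\}$, and *shared* otherwise. A set $T$ of users is *closed* if $\mathcal T_k\subseteq T$ for all $k\in T$.

The *tiered* structure $(k_1,\dots,k_\ell)$ divides $[1:K]$ into consecutive blocks of these sizes. Each transmitter knows its own message and all messages of earlier tiers. The structures of [1] are tiered:

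- primary message sharing (PMS) is $(1,K-1)$;
- cognitive-only message sharing (CoMS), that is, one global cognitive user, is $(K-1,1)$;
- cumulative message sharing (CMS) is $(1,\dots,1)$.

The $n$-user channel with $b$ *cognitive relays* is $(n,b)$ with zero rates in the second tier.

### C. The Gaussian Channel and Performance Metric

The outputs are
$$Y_j=h_j\cdot X+Z_j,\qquad j\in[1:K].$$
Here $h_j$ is row $j$ of a constant matrix $H=[h_{jk}]\in\mathbb C^{K\times K}$ known to all nodes, and $Z_j$ is unit-variance proper Gaussian noise. Each input has average power at most $P$.

The DoF region is the closure of the set of limits of $(R_1,\dots,R_K)/\log P$, as $P\to\infty$, over achievable rates. It is convex and closed under decreasing coordinates. Its largest coordinate sum is the sum-DoF $d_\Sigma$. "Almost all $H$" refers to Lebesgue measure.

**Table I. Sum-DoF for almost all $H$**

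| Structure | Links | $d_\Sigma$ | Result |
|---|---|---|---|
| Any | at most $\lfloor K/2\rfloor$ | $K/2$ | Thm. 5 |
| One ring | $\lfloor K/2\rfloor+1$ | more than $K/2$ | Thm. 5 |
| PMS | $K-1$ | $K/2$ | Thm. 6 |
| CoMS | $K-1$ | $K/2$, but $2$ for $K=3$ | Thm. 6 |
| CMS | $K(K-1)/2$ | $\lceil K/2\rceil$ | Thm. 6 |
| Tiers $(2,2,1)$ | $8$ | $8/3$ | Thm. 6 |

## III. Survey

### A. No Cognition and Symmetric Cognition

Without cognition the sum-DoF is $K/2$. This is due to Cadambe and Jafar [2] for time-varying gains and to Motahari et al. [3] for almost all constant gains. Maddah-Ali [4] extended the method of [3] to complex gains.

When all cross gains are equal, the sum-capacity of CMS is known to within a constant gap [5]. Under further conditions on the gains, CoMS also achieves it to within a constant gap [1].

### B. Cognition with Generic Gains

For $K=3$, sharing one message does not increase the sum-DoF, while sharing two can [2, Thm. 5]. This is the three-user case of our threshold.

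Annapureddy, El Gamal and Veeravalli [6] gave an outer bound for arbitrary transmit sets. Their inner bound, as stated in [7, eq. (13)], gives $(K+1)/2$ for a ring through all $K<10$ users. Two transmitters per message cannot give a gain linear in $K$ [7].

### C. Cognitive Relays

For $n\ge3$ users and one relay, Wang and Sezgin [8] achieved $(n+1)/2$ DoF. They proved this optimal for odd $n$, and gave a larger upper bound for even $n$.

## IV. Novel Outer Bounds

**Theorem 1.** *For almost all $H$, the following holds for every knowledge structure. Let $T$ be closed and let $A$ be disjoint from $T$.*

*(a) If $|T|=|A|$, then $d(T)+d(A)\le|A|$.*

*(b) If $|T|=|A|+3$, and three transmitters in $T$ know no message of $T$ other than their own, then $d(T)+d(A)\le|A|+3/2$.*

*Remark 1.* Part (a) is a case of [6, Thm. 1], and we prove it on the way to (b). Both parts limit the users in $T\cup A$ to an average of $1/2$. Part (b) does so for an odd number of users.

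*Proof.* Let $x_k$ and $y_j$ be the linear forms $X\mapsto X_k$ and $X\mapsto h_j\cdot X$. Take a reliable code sequence with block length $N$ and $P\ge1$. For a form $f$, let $[f]$ be the sequence of its $N$ values, rounded to the nearest Gaussian integers. This is a function of the messages. Write $\mathsf H$ for entropy, and $\lesssim$ for an inequality that holds for large $N$ up to an additive term $cN$, where $c$ depends only on $H$.

We use three facts.

1. If $f$ is a fixed linear combination of $f_1,\dots,f_r$, then $\mathsf H([f]\mid[f_1],\dots,[f_r])\lesssim0$. Indeed, each symbol of $[f]$ then has boundedly many possible values.
2. $\mathsf H([y_j])\lesssim N\log P$, by the power constraint.
3. $\mathsf H(W_j\mid[y_j])\lesssim0$. This follows from Fano's inequality and
$$I(W_j;Y_j^N\mid[y_j])\le h(Y_j^N-[y_j])-h(Z_j^N)\le N\log(3/2).$$

Let $\Omega=(W_k)_{k\notin T}$ and $\Omega'=(\Omega,([y_j])_{j\in A})$. For $j\in A$, the message $W_j$ is part of $\Omega$, so
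$$NR_j\lesssim I(W_j;[y_j])\lesssim N\log P-\mathsf H([y_j]\mid\Omega).$$
Also,
$$NR(T)=\mathsf H(W_T\mid\Omega)\le\sum_{j\in A}\mathsf H([y_j]\mid\Omega)+\mathsf H(W_T\mid\Omega').$$
Adding these bounds gives
$$N\big(R(T)+R(A)\big)\lesssim|A|N\log P+\mathsf H(W_T\mid\Omega').\tag{1}$$

Let $\mathcal Z$ be the span of the forms $x_k$, $k\notin T$, and $y_j$, $j\in A$. Since $T$ is closed, $\Omega$ determines the inputs outside $T$. By fact 1, $\mathsf H([f]\mid\Omega')\lesssim0$ for each fixed $f\in\mathcal Z$.

In case (a), the submatrix $H_{A,T}$ is invertible for almost all $H$, so $\mathcal Z$ contains every form. By fact 3, the last term of (1) is $\lesssim0$.

In case (b), label the three users $1,2,3$. For almost all $H$, the submatrix $H_{A,T\setminus\{1,2,3\}}$ is invertible, so $x_1,x_2,x_3$ are a basis modulo $\mathcal Z$. Write $y_i\equiv\sum_{l=1}^3g_{il}x_l$ modulo $\mathcal Z$. Each $g_{il}$ equals $h_{il}$ plus a function of the gains outside this $3\times3$ block. Hence, for almost all $H$,
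$$g_{12}g_{23}g_{31}-g_{13}g_{21}g_{32}\ne0.$$
This expression is the determinant of the vectors $(0,-g_{13},g_{12})$, $(g_{23},0,-g_{21})$ and $(-g_{32},g_{31},0)$, which are normal to the three planes $\operatorname{span}(x_i,y_i)$. Let $f_1,f_2,f_3$ be the basis dual to these normals. Then, modulo $\mathcal Z$,
$$\operatorname{span}(x_i,y_i)=\operatorname{span}(f_l:l\ne i).$$
Facts 1 and 3 and Han's inequality [9, Ch. 17] now give
$$\begin{aligned}
2\mathsf H(W_T\mid\Omega')&\lesssim2\mathsf H([f_1],[f_2],[f_3]\mid\Omega')\\
&\le\sum_{i=1}^3\mathsf H\big(([f_l])_{l\ne i}\mid\Omega'\big)\\
&\lesssim\sum_{i=1}^3\mathsf H([x_i],[y_i]\mid\Omega').
\end{aligned}$$
By hypothesis, $[x_i]$ is a function of $(W_i,\Omega)$. Each term of the last sum is therefore at most $\mathsf H([y_i])+\mathsf H(W_i\mid[y_i])\lesssim N\log P$. Substituting in (1) proves (b). ∎

**Corollary 2.** *Suppose that a closed set $T$ has $\lfloor K/2\rfloor$ users, and that either $K$ is even or some unshared user lies outside $T$. Then $d_\Sigma\le K/2$ for almost all $H$.*

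*Proof.* For even $K$, apply Theorem 1(a) to $T$ and its complement.

For odd $K$, let $u\notin T$ be unshared. If $d_u\le1/2$, apply Theorem 1(a) with $A=[1:K]\setminus(T\cup\{u\})$ and add $d_u$. If $d_u>1/2$, apply it to the closed set $\{u\}$ to get $d_j\le1-d_u$ for all $j\ne u$. The sum is then at most $d_u+(K-1)(1-d_u)\le K/2$. ∎

## V. Novel Inner Bounds

### A. From Algebraic Alignment to DoF

Treat the gains as indeterminates. Let $E=\mathbb Q(H,\xi)$ be the field of rational functions in the gains and in finitely many auxiliary indeterminates $\xi$, which are design parameters. A *beam* for $W_k$ is a vector $w\in E^K$ supported on $\mathcal T_k$. Its *gain* at receiver $j$ is $h_j\cdot w$.

The next lemma restates the technique of [2]–[4] in the form we need. It is proved in Appendix A.

**Lemma 3.** *Let $F\subseteq E$ be generated over $\mathbb Q$ by finitely many algebraically independent elements. Give $u_k$ beams to each message $W_k$, and let $n\ge1$. Suppose that for every $j$ with $u_j>0$ there is an $F$-subspace $V_j\subseteq E$ such that:*

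1. *$u_j+\dim_FV_j\le n$;*
2. *the gains at receiver $j$ of all beams of other messages lie in $V_j$;*
3. *the gains at receiver $j$ of the beams of $W_j$ are $F$-linearly independent modulo $V_j$.*

*Then $(u_1/n,\dots,u_K/n)$ is in the DoF region for almost all $H$.*

To check algebraic independence, we use a standard fact: if $M$ elements generate a field of rational functions in $M$ indeterminates, then they are algebraically independent.

### B. Alignment by Interpolation

**Theorem 4.** *For almost all $H$ and every knowledge structure, a point $d\in[0,1]^K$ is in the DoF region if*
$$\sum_{k\ne j:\ \mathcal T_k\subseteq T}d_k\le(1-d_j)|T|\tag{2}$$
*for every $j$ with $d_j>0$ and every $T\subseteq[1:K]$.*

*Remark 2.* Condition (2) says that the messages interfering at receiver $j$ can be split among the transmitters that know them, with load at most $1-d_j$ on each. The split may be different for each receiver. In the proof, desired signals have poles and interference is polynomial. The same separation is used in cross-subspace alignment for private information retrieval [10].

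*Proof.* Condition (2) is preserved when $d$ decreases, so it suffices to treat rational $d$. Write $d_k=u_k/n$ and $v_k=n-u_k$. Give $W_k$ a set of $u_k$ streams. Give each stream $s$ its own integer $a_s$ and a vector $\beta_s$. The entries of $\beta_s$ are new indeterminates on the transmit set of its message, and zero elsewhere. Let $F_0=\mathbb Q(\beta)$ and let $t$ be one more indeterminate.

*Step 1: interpolation.* Fix $j$ with $u_j>0$, and let $S_j$ be the set of streams of the other messages. Let $\mathcal P_j$ be the space of vectors $p$ of $K$ polynomials over $F_0$, each of degree at most $v_j$, such that
$$p(a_s)\cdot\beta_s=0\qquad\text{for all }s\in S_j.\tag{3}$$
Let $a$ be either $t$ or the integer of a stream of $W_j$. We claim that the functionals in (3), together with the $K$ coordinates of $p(a)$, are linearly independent.

By (2) and Hall's theorem, each stream in $S_j$ can be assigned to a transmitter that knows it, with at most $v_j$ streams per transmitter. Specialize $\beta_s$ to the unit vector of the assigned transmitter. The functionals then evaluate each coordinate of $p$ at no more than $v_j+1$ distinct points, so they are independent. A nonzero minor after specialization is nonzero before it, which proves the claim.

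The claim has two consequences:

- the vectors $p(t)$, $p\in\mathcal P_j$, span $F_0(t)^K$;
- for each stream $s$ of $W_j$, the functional $p\mapsto p(a_s)\cdot\beta_s$ is nonzero on $\mathcal P_j$.

*Step 2: change of variables.* Choose a basis $p^{(1)},\dots,p^{(M)}$ of $\mathcal P_j$ whose first $K$ members have independent values at $t$. Let $\theta_{j,K+1},\dots,\theta_{j,M}$ be new indeterminates, and define $\theta_{j,1},\dots,\theta_{j,K}$ by
$$h_j=p_j(t),\qquad p_j:=\sum_{i=1}^M\theta_{j,i}\,p^{(i)}.$$
Do this for every $j$ with $u_j>0$. Replacing $h_j$ by $\theta_{j,1},\dots,\theta_{j,K}$ is an invertible change of generators of $E$. Thus $\beta$, $\theta$ and $t$ are algebraically independent. Set $F=\mathbb Q(\beta,\theta)$, so that $t$ is transcendental over $F$.

*Step 3: beams.* Stream $s$ uses the beam $\beta_s/(t-a_s)$. Its gain at receiver $j$ is
$$\frac{p_j(t)\cdot\beta_s}{t-a_s}.$$
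If $s\in S_j$, this lies in $V_j:=F[t]_{<v_j}$ by (3). If $s$ belongs to $W_j$, its residue at $a_s$ is $p_j(a_s)\cdot\beta_s$. By Step 1 this is a nonzero linear form in the $\theta_{j,i}$, and so it is nonzero. The desired gains thus have poles at distinct points and are independent modulo polynomials. Lemma 3 applies. ∎

The point $(1/2,\dots,1/2)$ always satisfies (2). This recovers the known bound $d_\Sigma\ge K/2$.

## VI. Novel DoF Results

### A. The Least Cognition That Beats $K/2$

**Theorem 5.** *Let $K\ge2$. For almost all $H$:*

*(a) If at most $\lfloor K/2\rfloor$ users are shared, then $d_\Sigma=K/2$. This covers every structure with at most $\lfloor K/2\rfloor$ links.*

*(b) If a set $C$ of $c>K/2$ users is strongly connected by the links inside it, then*
$$d_\Sigma\ge\frac K2+\frac{2c-K}{4c-2}.$$

*(c) If $K\ne3$ and there are exactly $\lfloor K/2\rfloor+1$ links, then $d_\Sigma>K/2$ if and only if the links form a single ring.*

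*Proof.* Let $m=\lfloor K/2\rfloor$.

(a) At least $K-m$ users are unshared. Any $m$ of them form a closed set, and for odd $K$ another one lies outside it. Apply Corollary 2.

(b) Discard the links that are not inside $C$. Take $n=2c-1$, with $u_k=c$ for $k\in C$ and $u_k=c-1$ otherwise. We check (2), multiplied by $n$, for $d_k=u_k/n$.

If $j\notin C$, then $n-u_j=c$. At most $|T|$ messages appear in (2), each with $u_k\le c$, so the condition holds.

If $j\in C$, then $n-u_j=c-1$. Messages outside $C$ contribute $(c-1)|T\setminus C|$. Let $\tau=|T\cap C|$. If $\tau=0$, no message of $C$ appears. Otherwise at most $\tau-1$ appear: for $\tau<c$ some link leaves $T\cap C$, and for $\tau=c$ the message $W_j$ is excluded. Since $c(\tau-1)\le(c-1)\tau$, condition (2) holds.

The sum of the $d_k$ is $\big(c^2+(K-c)(c-1)\big)/(2c-1)$, which is the stated bound.

(c) A ring of $m+1$ links exceeds $K/2$ by (b). Suppose that the links do not form a single ring. By (a), we may assume that $m+1$ users are shared, so each has exactly one outgoing link. The other $K-m-1\ge m-1$ users are unshared. In each of the following cases, Corollary 2 applies.

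- There is a ring of length $\ell\in[2:m]$. It is closed. Adding $m-\ell$ unshared users gives a closed set of size $m$ and leaves an unshared user outside.
- There is no ring and $K$ is even. The last $m$ users in a topological order form a closed set.
- There is no ring and $K$ is odd, so $m\ge2$. The links partition the users into $m$ trees, each directed toward an unshared root. The smallest tree has at most $m$ users, and its complement is closed. The last $m$ users in a topological order of that complement form a closed set that omits the root of the smallest tree. ∎

*Remark 3.* For the smallest ring, the guaranteed gain is $1/(K+1)$ for even $K$ and $1/(2K)$ for odd $K$. We do not claim that these values are optimal. For $K=4$, three links give at least $11/5$ DoF, whereas the six links of CMS give $2$. The exception $K=3$ is necessary, since CoMS then has two links and $2$ DoF.

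### B. Tiered Structures

For even $K$, every structure without a ring has a closed set of size $K/2$, and hence $d_\Sigma=K/2$. For odd $K$, the sum-DoF of a tiered structure depends only on the tier of the middle user.

**Theorem 6.** *Consider a tiered structure with $K\ge2$. For almost all $H$, $d_\Sigma=K/2$ if $K$ is even. If $K=2m+1$, let $Q$ be the tier of user $m+1$, and let $q=|Q|$. Then, for almost all $H$,*
$$d_\Sigma=\begin{cases}
m+1,&\text{if }m+2\notin Q,\\[2pt]
m+\dfrac{m}{m+q-1},&\text{if }m+2\in Q\text{ and }m\notin Q,\\[8pt]
m+\dfrac12,&\text{if }m+2\in Q\text{ and }m\in Q.
\end{cases}$$

*Remark 4.* The even case and the first odd case follow from known results and zero forcing. The second case needs a new scheme, and the third uses Theorem 1(b).

*Proof.* Let $K=2m+1$. Every set $[i:K]$ is closed.

*First case.* Theorem 1(a) with $T=[m+2:K]$ and $A=[1:m]$, together with $d_{m+1}\le1$, gives $d_\Sigma\le m+1$. Each of the first $m+1$ messages is known to its own transmitter and to the last $m$ transmitters. It can therefore be zero-forced at the other $m$ receivers in $[1:m+1]$, which achieves the bound.

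*Second case.* Here $Q=[m+1:m+q]$. For each $i\in[1:m+q]$, Theorem 1(a) gives
$$d([1:K])-d_i\le m.$$
For $i\in Q$, use $T=[m+1:K]\setminus\{i\}$ and $A=[1:m]$. For $i\le m$, use $T=[m+2:K]$ and $A=[1:m+1]\setminus\{i\}$. Summing over $i$ yields
$$(m+q-1)\,d([1:K])\le m(m+q),$$
which is the claimed upper bound. For $q=m+1$ it equals $K/2$. For $2\le q\le m$, Appendix B shows that each of the first $m+q$ users can achieve $m/(m+q-1)$ simultaneously.

*Third case.* Apply Theorem 1(b) with $T=[m:K]$, $A=[1:m-1]$, and the three users $m,m+1,m+2$. ∎

Thus, for generic gains, CoMS matches CMS in sum-DoF exactly when $K$ is even or $K=3$. For even $K$, neither improves on the non-cognitive channel.

### C. Cognitive Relays

**Theorem 7.** *For almost all $H$, the DoF region of $n$ users with $b\ge1$ cognitive relays is*
$$\Big\{d\in[0,1]^n:\ d(S)\le\tfrac{|S|+b}{2}\ \text{ for all }S\subseteq[1:n]\text{ with }|S|\ge b+2\Big\}.$$
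*The sum-DoF is $n$ if $n\le b+1$, and $(n+b)/2$ otherwise.*

*Proof.* For the converse, write $|S|=b+2e$ with $e\ge1$, or $|S|=b+2e-3$ with $e\ge3$. Let $T$ consist of the relays and $e$ users of $S$, and let $A$ be the rest of $S$. Theorem 1(a) gives the bound in the first case, and Theorem 1(b) in the second.

For achievability, each message has $b+1$ transmitters. Zero forcing therefore achieves the indicator vector $\mathbf 1_\Pi$ of any set $\Pi$ of at most $b+1$ users. This settles $n\le b+1$, so assume $n\ge b+2$.

Next we achieve $1$ on any set $C$ of $b$ users and $1/2$ on the others, extending the scheme of [8] to $b$ relays. Let $F$ be generated by the off-diagonal gains.

- Give each user $k$ a beam with entry $1$ at transmitter $k$ and $0$ at the other users' transmitters. Choose its relay entries in $F$ so that its gain at $j\in C$ is $0$ for $j\ne k$ and $h_{kk}$ for $j=k$.
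- Give each $k\in C$ a second beam, with entries in $F$ and supported on the relays. Choose its gain to be $1$ at receiver $k$ and $0$ at the rest of $C$.

These choices are possible because the matrix from the relays to $C$ is invertible over $F$. A receiver $j\in C$ has $V_j=0$ and desired gains $h_{jj}$ and $1$. Any other receiver has $V_j=F$ and a desired gain in $h_{jj}+F$. Lemma 3 applies with two dimensions per receiver.

Now take $d$ in the stated region. Let $\delta_j=d_j-1/2$ and $\Pi=\{j:\delta_j>0\}$.

If $\delta(\Pi)\le b/2$, the vector $(2\max\{\delta_j,0\})_j$ lies in $[0,1]^n$ and has sum at most $b$. It is dominated by a convex combination of indicators of sets of size $b$. Time sharing over $C$ then achieves $d$.

Otherwise $|\Pi|=b+1$, because $d_j\le1$ excludes smaller sizes and the constraint for $S=\Pi$ excludes larger ones. Write $\delta(\Pi)=(b+\lambda)/2$ with $0<\lambda\le1$. Then $\delta_j\ge\lambda/2$ on $\Pi$. For $j\notin\Pi$, the constraint for $\Pi\cup\{j\}$ gives $\delta_j\le-\lambda/2$.

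If $\lambda=1$, then $d=\mathbf 1_\Pi$. If $\lambda<1$, then
$$d\le\lambda\mathbf 1_\Pi+(1-\lambda)d',$$
where $d'_j=(d_j-\lambda)/(1-\lambda)\in[1/2,1]$ on $\Pi$ and $d'_j=1/2$ elsewhere. Since $\sum_j(d'_j-1/2)=b/2$, the point $d'$ is achievable by the previous case. ∎

## VII. Conclusion

For generic gains, exceeding $K/2$ DoF requires that a majority of the messages be shared, and a ring through a bare majority is enough. Tiered structures help only when $K$ is odd and a tier boundary lies next to the middle user.

The exact sum-DoF of the smallest ring remains open, as does a characterization of all structures that exceed $K/2$. Since the schemes rely on asymptotic alignment, the size of these gains at finite SNR is also open.

## Appendix A: Proof of Lemma 3

We use the following consequence of Kleinbock's theorem [11, Thm. 1.1]. Let $f=(f_1,\dots,f_M)$ be holomorphic on a connected open subset of $\mathbb C^\nu$, with $1,f_1,\dots,f_M$ linearly independent over $\mathbb R$. Then, at almost every point and for every $\epsilon>0$, only finitely many $(p,q)\in\mathbb Z\times(\mathbb Z^M\setminus\{0\})$ satisfy
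$$|p+q\cdot f|\le\|q\|_\infty^{-(M-1)/2-\epsilon}.$$

Write $F=\mathbb Q(\alpha_1,\dots,\alpha_r)$ with algebraically independent $\alpha_i$. By clearing denominators, choose a basis of each $V_j$ in which all interference gains have coordinates in $\mathbb Z[\alpha]$. Let $D$ bound their degrees. Let $\mathcal M_L$ be the set of monomials in $\alpha$ with all exponents less than $L$.

For each $j$ with $u_j>0$, form the list $\mathcal G_j$ of

- all products of a desired gain with a monomial in $\mathcal M_L$, and
- all products of a basis element of $V_j$ with a monomial in $\mathcal M_{L+D}$.

It has at most $J=n(L+D)^r$ members. By hypothesis they are linearly independent over $\mathbb Q$. They are rational functions with rational coefficients, so they are also independent over $\mathbb C$.

Divide the functions $g$ and $\sqrt{-1}\,g$, for $g\in\mathcal G_j$, by one member of $\mathcal G_j$, and apply the cited theorem with $M=2|\mathcal G_j|-1$. Discard also the null set on which a beam has a pole or a nontrivial Gaussian-integer combination of $\mathcal G_j$ vanishes. For almost all $(H,\xi)$ and all $j,L,\epsilon$, there is then a $\kappa>0$ such that
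$$\Big|\sum_{g\in\mathcal G_j}z_gg\Big|\ge\kappa\|z\|_\infty^{-(J-1)-\epsilon}\tag{4}$$
for every nonzero Gaussian-integer vector $z$. By Fubini's theorem, almost every $H$ admits such a value of $\xi$. Fix one.

Each beam $w$ carries a symbol $\sigma_w=\sum_{\mu\in\mathcal M_L}z_{w,\mu}\mu$. The real and imaginary parts of the $z_{w,\mu}$ are independent and uniform on $[1:\Lambda]$. Send
$$X=\Lambda^{J-1+2\epsilon}\sum_w\sigma_ww.$$
This respects the knowledge structure and has peak power $O(\Lambda^{2J+4\epsilon})$.

The noiseless output at receiver $j$ is $\Lambda^{J-1+2\epsilon}$ times a combination of $\mathcal G_j$ with Gaussian-integer coefficients of size $O(\Lambda)$. The desired $z_{w,\mu}$ are among these coefficients. By (4), distinct coefficient vectors give outputs at distance at least a constant times $\Lambda^\epsilon$. The desired symbols are therefore detected with vanishing error probability as $\Lambda\to\infty$.

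By Fano's inequality, their mutual information with $Y_j$ is $(1-o(1))\,2u_jL^r\log\Lambda$. Independent random outer codes achieve these rates simultaneously, so user $j$ obtains $u_jL^r/(J+2\epsilon)$ DoF. This tends to $u_j/n$ as $\epsilon\to0$ and $L\to\infty$. ∎

## Appendix B: Achievability in the Second Case of Theorem 6

Let $2\le q\le m$. Put $L=[1:m]$, $Q=[m+1:m+q]$ and $B=[m+q+1:K]$. Let $p=q-1$ and $b=|B|=m-p$, and denote user $m+q$ by $*$. Transmitters in $Q$ know the messages of $L$. Transmitters in $B$ know those of $L\cup Q$ and act only as relays.

*Step 1: coordinates.* Use the forms $x_k,y_j$ of Section IV. For $j\in L$, put $\gamma_j=h_{jj}$ and $r_j=y_j-\gamma_jx_j$, and let $r=(r_j)_{j\in L}$. Let $U=[m+1:K]\setminus\{*\}$ and $\Psi=H_{L,U}^{-1}$. Solving for the inputs in $U$ gives
$$x_k=\psi_k\cdot r+\chi^0_k\cdot x_L+c_kx_*,\qquad k\in U.$$
Here $\psi_k$ is row $k$ of $\Psi$, $c=-\Psi H_{L,*}$, and $\chi_k^0$ depends only on the rows of $H$ in $L$.

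Each $c_k$ is a nonzero rational function, so $(x_L,r,x_k)$ is a basis of the forms for every $k\in Q$. Expand $y_k$ in this basis as
$$y_k=\gamma_k\tilde x_k+\varphi_k\cdot r,\qquad\tilde x_k:=x_k+\omega_k\cdot x_L.\tag{5}$$
With $\chi_k=\chi_k^0+\omega_k-c_k\omega_*$, we obtain
$$\tilde x_k=\psi_k\cdot r+\chi_k\cdot x_L+c_k\tilde x_*,\qquad k\in Q\setminus\{*\}.\tag{6}$$

The rows of $H$ in $L$ can be recovered rationally from $(H_{L,L},\Psi,c)$. Given these, the rows in $Q$ can be recovered from $(\gamma_k,\varphi_k)_{k\in Q}$, $\omega_*$ and $(\chi_k)_{k\in Q\setminus\{*\}}$. Together with the rows in $B$, these are $K^2$ generators of $\mathbb Q(H)$, so they are algebraically independent.

Let $\psi$ be the $p\times m$ matrix with rows $\psi_k$, $k\in Q\setminus\{*\}$. Introduce an indeterminate $t$ and matrices of indeterminates $\psi^{(1)},\dots,\psi^{(b)}$, and define $\psi^{(0)}$ by
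$$\psi=\sum_{l=0}^b\psi^{(l)}t^l.$$
Let $F$ be generated by the entries of all $\psi^{(l)}$, $\varphi_k$, $\chi_k$ and $c$. These generators, together with $t$ and the $\gamma_j$, $j\in L\cup Q$, are algebraically independent.

*Step 2: a bijection.* We claim that multiplication by $\psi$ is an $F$-linear bijection
$$\big(F[t]_{<p}\big)^m\longrightarrow\big(F[t]_{<m}\big)^p.$$
Both spaces have dimension $mp$. The determinant of the map is a polynomial in the entries of the $\psi^{(l)}$, so one injective specialization suffices. Take
$$(\psi\rho)_i=\sum_{l=0}^b\binom bl(-t)^l\rho_{i+l},\qquad i\in[1:p].$$

If $\psi\rho=0$, the sequence $(t^i\rho_i)_{i\in[1:m]}$ has vanishing $b$-th differences. For each $e$, the coefficient of $t^e$ in $t^i\rho_i$ is then a polynomial in $i$ of degree less than $b$. Since $\deg\rho_i<p$, this coefficient is nonzero for at most $p$ values of $i$. It thus has at least $m-p=b$ zeros and vanishes identically. Hence $\rho=0$.

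*Step 3: beams.* Given $\sigma\in(F[t]_{<m})^{L\cup Q}$, let $\rho\in(F[t]_{<p})^m$ be the unique solution of
$$\psi_k\cdot\rho=\sigma_k-\chi_k\cdot\sigma_L-c_k\sigma_*,\qquad k\in Q\setminus\{*\}.$$
Let $w(\sigma)\in E^K$ be the vector on which $(x_L,r,\tilde x_*)$ takes the value $(\sigma_L,\rho,\sigma_*)$. By (6), $\tilde x_k$ takes the value $\sigma_k$ for every $k\in Q$. The entries of $w(\sigma)$ are therefore $\sigma_j$ for $j\in L$, and $\sigma_k-\omega_k\cdot\sigma_L$ for $k\in Q$.

Give user $k\in L\cup Q$ the $m$ beams $w(\sigma)$ with $\sigma_k\in\{1,t,\dots,t^{m-1}\}$ and all other coordinates of $\sigma$ zero. They are supported on $\{k\}\cup Q\cup B$ if $k\in L$, and on $\{k\}\cup B$ if $k\in Q$. In both cases the support lies in $\mathcal T_k$.

By (5) and the definition of $r$,
$$h_j\cdot w(\sigma)\in\gamma_j\sigma_j+F[t]_{<p},\qquad j\in L\cup Q.$$
All interference thus lies in $V_j=F[t]_{<p}$. The $m$ desired gains are independent modulo $V_j$, because $\gamma_j$ is transcendental over $F(t)$. Lemma 3 with $n=m+p$ gives each of these users $m/(m+q-1)$ DoF. ∎

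## References

[1] D. Maamari, D. Tuninetti and N. Devroye, "Multi-user cognitive interference channels: A survey and new capacity results," arXiv:1510.06804, 2015.

[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and the degrees of freedom for the K user interference channel," arXiv:0707.0323; *IEEE Trans. Inf. Theory*, 2008.

[3] A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[4] M. A. Maddah-Ali, "On the degrees of freedom of the compound MISO broadcast channels with finite states," *Proc. IEEE Int. Symp. Inf. Theory*, 2010.

[5] D. Maamari, D. Tuninetti and N. Devroye, "Approximate sum-capacity of K-user cognitive interference channels with cumulative message sharing," arXiv:1301.6198.

[6] V. S. Annapureddy, A. El Gamal and V. V. Veeravalli, "Degrees of freedom of interference channels with CoMP transmission and reception," *IEEE Trans. Inf. Theory*, vol. 58, no. 9, 2012.

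[7] A. El Gamal, V. S. Annapureddy and V. V. Veeravalli, "Interference channels with coordinated multi-point transmission: Degrees of freedom, message assignment, and fractional reuse," arXiv:1211.2897.

[8] C. Wang and A. Sezgin, "Degrees of freedom of the interference channel with a cognitive helper," *IEEE Commun. Lett.*, 2013.

[9] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[10] Z. Jia, H. Sun and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," *IEEE Trans. Inf. Theory*, 2019.

[11] D. Kleinbock, "Baker–Sprindžuk conjectures for complex analytic manifolds," arXiv:math/0210369.
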